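# Capacity of the nondispersive nonlinear optical fiber channel with shaped pulses at arbitrary power. The role of the pulse edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reznichenko, Chernykh, Smirnov, and Terekhov [1] studied the nondispersive nonlinear fiber channel with a time-dependent pulse envelope and band-limited noise. For a detector that removes the nonlinear phase and projects on the envelope, they found that the capacity grows as $\log\log P$ in the intermediate power range. We ask what the same channel carries when the samples taken by this detector are processed optimally. For non-overlapping pulses sampled at the Nyquist rate of the noise, we find the capacity up to an absolute additive constant. One constant serves for all envelopes, powers, noise levels, noise bandwidths, and Kerr coefficients. Suppose that the nonlinear phase produced by the noise alone is at most one radian. If the envelope vanishes at its edges to order $n>1/2$, the capacity grows as $(\frac12-\frac1{4n})\log P$ for $1\le\gamma LP\le M^{2n}$, where $\gamma LP$ is the nonlinear phase of the signal and $M$ is the number of samples per pulse. The double logarithm appears only above this range. Under the same condition on the noise we find an envelope that is optimal up to a constant. Finally, for a bounded envelope at fixed power and noise spectral density, the capacity tends to zero as the noise bandwidth grows.

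## I. Introduction

The fiber without dispersion is the simplest channel in which the Kerr nonlinearity mixes signal and amplifier noise. The mixing produces phase noise, and the phase of a signal is best preserved when its nonlinear phase shift is about one radian [2]. The conditional probability density function (PDF) of one output sample was obtained in Ref. [3]. The capacity of this per-sample channel grows as $\frac12\log P$ at very large power $P$ [4,5], and bounds at finite power are given in Ref. [6]. In the intermediate power range it grows as $\log\log P$ [7].

For time-dependent signals the receiver matters. Kramer [8] bounded the capacity for receivers with limited bandwidth or time resolution and with thermal noise. In Ref. [1], reviewed in Ref. [9], each symbol multiplies a pulse envelope and the output is sampled many times per pulse. The detector removes the nonlinear phase from each sample and projects the result on the envelope. The leading-order capacity found there is the per-sample expression with a rescaled Kerr coefficient, so it again grows as $\log\log P$ for every envelope. It does not depend on the noise bandwidth. An extension to nonzero dispersion at small nonlinearity is given in Ref. [10].

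The projection gives the largest weight to the top of the pulse, where the phase noise is strongest. A smooth pulse also has edges, where the nonlinear phase is about one radian however strong the pulse is. It is therefore natural to ask whether the $\log\log P$ law survives when the projection is replaced by the best processing of the same samples.

In this paper we determine the capacity of that channel up to an absolute constant, with no restriction on its parameters. When the total noise power is moderate and the edges are resolved by the sampling grid, the growth is logarithmic. Its slope is set by the way the envelope vanishes. We also find the dependence on the noise bandwidth. The constant is not evaluated, so the results give growth laws and not numerical rates at a given power.

Matched filtering is known to lose information in other fiber models [11] and in oversampled phase noise channels [12]. Our formula has the form of a volume in the Fisher metric, as in the theorem of Clarke and Barron [13] and its power-constrained version [14]. Those theorems are limits for many identically distributed observations with a fixed law and a bounded input, and they do not give the uniformity needed here. We use instead two nonasymptotic inequalities from Refs. [15,16]. The main work is to prove matching estimates for one sample that are uniform in the signal and in the noise.

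Section II describes the model. Section III contains the estimates for one sample, and Sec. IV derives the capacity from them. In Sec. V we evaluate the result for particular envelopes and for a wide noise band. Section VI discusses the results, and the Appendix completes one proof.

## II. Model of the channel and of the detector

The field obeys
$$
\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z,t),\qquad 0\le z\le L, \tag{1}
$$
with $\gamma>0$. The noise $\eta$ is circular Gaussian and white in $z$. It has spectral density $Q$ per unit length in a band of width $W'$. Its values at the times $t_j=j\Delta$, where $\Delta=2\pi/W'$, are independent. Since Eq. (1) is local in time, the samples $\psi(L,t_j)$ are the outputs of independent per-sample channels.

The input is $\sum_k C_kf(t-kT_0)$. The real envelope $f$ vanishes outside one slot of length $T_0$, and $M=T_0/\Delta$ is an integer. Let $f_1,\dots,f_M$ be the samples of $f$ in the slot, normalized by $M^{-1}\sum_jf_j^2=1$. Their signs can be removed at the detector, so we take $f_j\ge0$.

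The detector keeps all $M$ output samples $\mathbf Y=(Y_1,\dots,Y_M)$ of a slot. Different slots are independent, so the capacity in nats per symbol is
$$
\mathcal C=\sup_{\mathbb E|C|^2\le P}I(C;\mathbf Y). \tag{2}
$$
The output of the detector of Ref. [1] is a function of $\mathbf Y$. Hence the capacity studied there is a lower bound for $\mathcal C$.

The noise power in one sample is $\sigma^2=QL/\Delta$. We use the dimensionless parameters
$$
\epsilon=\gamma L\sigma^2,\qquad \mu=\gamma LP,\qquad \delta=\frac{\epsilon}{M},\qquad S=\frac{P}{\sigma^2},\qquad \mathrm{SNR}=\frac{PT_0}{QL}=MS=\frac{\mu}{\delta}. \tag{3}
$$
Here $\epsilon$ and $\mu$ are the nonlinear phases due to the noise and to the signal. The intermediate power range of Ref. [1] is $\epsilon\ll\mu\ll1/\epsilon$.

From now on fields are measured in units of $\sigma$. We write $C/\sigma=re^{i\phi}$, so that $\mathbb Er^2\le S$ and the $j$th sample has input $f_jre^{i\phi}$. Let $w_z$ be a complex Wiener process with $\mathbb E|w_z|^2=z$. A sample with input $x=\rho e^{i\phi}$ has the output [3]
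$$
Y=u_1e^{i\epsilon A},\qquad u_z=x+w_z,\qquad A=\int_0^1|u_z|^2dz. \tag{4}
$$
This equality in law is exact. It holds because multiplying the noise by an adapted phase factor does not change its statistics.

The letters $K$ and $k$ denote large and small positive absolute constants, which may change from line to line. We write $a\asymp b$ for $kb\le a\le Kb$.

## III. Statistics of one sample

Put $\epsilon_-=\min(\epsilon,1)$ and
$$
\alpha=(1+\epsilon)e^{-2\sqrt{2\epsilon}},\qquad \rho_*=\max(\epsilon^{-1},\epsilon^{-1/4}). \tag{5}
$$
Note that $\alpha\le\min(1,\rho_*^2)$. The information in one sample about the amplitude and the phase of its input will be described by $g$ and $h$, where
$$
g(\rho)=\min(1,\alpha+\rho^2),\qquad h_0(\rho)=\frac{\alpha\rho^2}{1+\epsilon_-^2\rho^4},\qquad h(\rho)=h_0(\rho)\,\mathbf 1\{\rho\le\rho_*\}. \tag{6}
$$

The proofs treat $\epsilon\le\epsilon_1$ and $\epsilon>\epsilon_1$ separately. Here $\epsilon_1\ge1$ is an absolute constant fixed in the Appendix. For $\epsilon\le\epsilon_1$,
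$$
\alpha\asymp g\asymp1,\qquad \rho_*\asymp1/\epsilon,\qquad h_0(\rho)\asymp\min\{\rho^2,(\epsilon\rho)^{-2}\}. \tag{7}
$$

### A. Conditional PDF and the first correlator

Let $c=\omega\coth\omega$ and $s=\omega/\sinh\omega$. For $\operatorname{Re}\omega^2\ge0$, Mehler's formula for the oscillator kernel reads
$$
\mathbb E\big[e^{-\omega^2A};\,u_1\in d^2v\big]=\frac s\pi\exp\big\{-c(|x|^2+|v|^2)+2s\operatorname{Re}(\bar xv)\big\}\,d^2v. \tag{8}
$$
Let $c_m,s_m$ correspond to $\omega^2=im\epsilon$, with $c_0=s_0=1$. Taking Fourier coefficients in the output phase gives the known PDF [3–5],
$$
p(ye^{i\theta}|x)=\sum_{m\in\mathbb Z}e^{im(\theta-\phi)}p_m,\qquad p_m=\frac{s_m}{\pi}e^{-c_m(y^2+\rho^2)}\,\mathrm I_{|m|}(2s_my\rho), \tag{9}
$$
where $\mathrm I_m$ is the modified Bessel function. The PDF is smooth and positive, because the noise in Eq. (1) is nondegenerate.

For $\operatorname{Re}\beta\ge0$ define the statistic $T_\beta=\bar Ye^{-\beta|Y|^2}$. Take $\omega^2=i\epsilon$ in Eq. (8), integrate over $v$, and use $c^2-s^2=\omega^2$. This gives
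$$
\mathbb E\,T_\beta=b\,\bar x\,e^{-q|x|^2},\qquad b=\frac{s_1^2}{(c_1+\beta)^2},\qquad q=\frac{i\epsilon+c_1\beta}{c_1+\beta}. \tag{10}
$$

### B. Fisher information

Let $J_\rho$ and $J_\phi$ be the Fisher informations of $Y$ for the parameters $\rho$ and $\phi$.

**Lemma 1.** *For all $\epsilon>0$ and $\rho\ge0$,*
$$
J_\rho\le Kg(\rho),\qquad J_\phi\le Kh_0(\rho)\,e^{-k\rho^2/\rho_*^2}. \tag{11}
$$

*Proof.* We use the following fact. If the derivative of $\mathbb E\varphi(Y)$ with respect to a parameter equals $\mathbb E[\varphi(Y)Z]$ for all test functions $\varphi$, then the score is $\mathbb E[Z|Y]$. The Fisher information is then at most $\mathbb EZ^2$.

*Step 1: integration by parts.* Condition on $u_1=v$. Then $u_z$ equals $x(1-z)+vz$ plus a Brownian bridge. Expanding in the basis $\sqrt2\sin\pi lz$ gives
$$
A=\sum_{l\ge1}\frac{|\zeta_l|^2}{\pi^2l^2},\qquad \zeta_l=a_l+\xi_l,\qquad a_l=\sqrt2\,\big(x-(-1)^lv\big). \tag{12}
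$$
The $\xi_l$ are independent standard complex Gaussian variables.

Let $A_1$ be the sum of the first three terms, and let $A_2=A-A_1$. Regard the first three components of $\zeta,a,\xi$ as vectors in $\mathbb R^6$. Then $|a|^2\ge4(\rho^2+|v|^2)$.

The vector field $\zeta/(2A_1)$ differentiates $A_1$ to one, and its divergence is $2/A_1$. Integration by parts in $\zeta$, as in Malliavin's method, therefore gives
$$
\mathbb E_\zeta\,\varphi'(A)=\mathbb E_\zeta[\varphi(A)U],\qquad U=\frac{\zeta\cdot\xi-2}{A_1}. \tag{13}
$$
We have $A_1\ge k|\zeta|^2$, and in six dimensions $\mathbb E|\zeta|^{-4}\le K(1+|a|^2)^{-2}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[U^2|v]\le K\,\mathbb E\big[|\xi|^2|\zeta|^{-2}+|\zeta|^{-4}\,\big|\,v\big]\le\frac{K}{1+\rho^2+|v|^2}. \tag{14}
$$

*Step 2: a bound for every direction.* Vary $x$ in a direction $\dot x$. Use $v$, $\zeta_1,\zeta_2,\zeta_3$, and $(\xi_l)_{l\ge4}$ as integration variables. Then $x$ enters only through the Gaussian densities of $v,\zeta_1,\zeta_2,\zeta_3$ and through $A_2$. By Eq. (13) we may take
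$$
Z=2\operatorname{Re}(\bar w_1\dot x)+2\sqrt2\sum_{l\le3}\operatorname{Re}(\bar\xi_l\dot x)+\dot A_2U,\qquad \dot A_2=2\sqrt2\sum_{l\ge4}\frac{\operatorname{Re}(\bar\zeta_l\dot x)}{\pi^2l^2}.
$$
Given $v$, the variables $\dot A_2$ and $U$ are independent, and $\mathbb E[\dot A_2^2|v]\le K|\dot x|^2(1+\rho^2+|v|^2)$. With Eq. (14) this gives $\mathbb EZ^2\le K|\dot x|^2$. Thus, for every $\epsilon$,
$$
J_\rho\le K,\qquad J_\phi\le K\rho^2. \tag{15}
$$

*Step 3: phase noise.* By rotation invariance we can write $Y=ve^{i(\phi+\epsilon A)}$, where $(v,A)$ correspond to the real input $\rho$. A change of $\phi$ is then a shift of $\epsilon A$. Equations (13) and (14) give
$$
J_\phi\le\epsilon^{-2}\,\mathbb EU^2\le K(\epsilon\rho)^{-2}. \tag{16}
$$

*Step 4: complete dephasing.* Let $\epsilon\le\epsilon_1$ and $\epsilon\rho\ge1$. For real $t$,
$$
\big|\mathbb E[e^{it|\zeta_l|^2}|v]\big|=(1+t^2)^{-1/2}\exp\Big(-\frac{t^2|a_l|^2}{1+t^2}\Big).
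$$
Keeping three terms of Eq. (12), we find that $\chi_m=\mathbb E[e^{im\epsilon A}|v]$ satisfies
$$
|\chi_m|\le K(1+m\epsilon)^{-3}\exp\{-k\rho^2\min(1,m^2\epsilon^2)\},\qquad m\ge1.
$$
Split the sum over $m$ at $1/\epsilon$. Using $\epsilon^{-2}\le\rho^2$ and $\epsilon\le\epsilon_1$, we obtain, uniformly in $v$,
$$
\sum_{m\ge1}m|\chi_m|\le K\sum_{m\ge1}me^{-km^2\epsilon^2\rho^2}+K\epsilon^{-2}e^{-k\rho^2}\le Ke^{-k\epsilon^2\rho^2}.
$$

Once $\epsilon\rho$ exceeds an absolute constant, the conditional density of $\epsilon A$ modulo $2\pi$ is therefore at least $1/(4\pi)$. Its derivative is at most $Ke^{-k\epsilon^2\rho^2}$ in modulus. Revealing $v$ can only increase the Fisher information, so $J_\phi\le Ke^{-k\epsilon^2\rho^2}$ in this region.

In view of Eq. (7), this bound and Eqs. (15), (16) prove the lemma for $\epsilon\le\epsilon_1$. The case $\epsilon>\epsilon_1$ is proved in the Appendix. ∎

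### C. Distance between two output distributions

The lower bound on the capacity needs an estimate for inputs that may be far apart. Define the Bhattacharyya distance
$$
B(x,x')=-\log\int\sqrt{p(Y|x)\,p(Y|x')}\;d^2Y.
$$
Let $\rho=|x|$, $\rho'=|x'|$, and $\bar\rho=\max(\rho,\rho')$. Let $\theta\in[-\pi,\pi]$ be the angle between $x$ and $x'$.

**Lemma 2.** *There is an absolute constant $\Lambda\ge1$ such that, for all $\epsilon>0$ and all $x,x'$,*
$$
B(x,x')\ge k\big[g(\bar\rho)(\rho-\rho')^2+h(\Lambda\rho')\,\theta^2\big]. \tag{17}
$$

*Proof.* Let $\mathbb E$ and $\mathbb E'$ refer to the two inputs, and let $w^*=\max_{z\le1}|w_z|$. We need two inequalities for a complex statistic $T(Y)$.

First suppose that, under each input, $T$ differs from a constant by at most $Dw^*$. Since $w^*$ has Gaussian tails, every real projection $T_1$ of $T$ obeys $\mathbb Ee^{t(T_1-\mathbb ET_1)}\le e^{KD^2t^2}$, and likewise for $\mathbb E'$. The Cauchy–Schwarz inequality gives $e^{-2B}\le\mathbb Ee^{-tT_1}\,\mathbb E'e^{tT_1}$. Optimizing over $t$ and the projection, we obtain
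$$
B\ge k\,|\mathbb ET-\mathbb E'T|^2/D^2. \tag{18}
$$
Second, write $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and use $1-e^{-B}\le B$. For any $T$ this gives
$$
B\ge\frac{|\mathbb ET-\mathbb E'T|^2}{4(\mathbb E|T|^2+\mathbb E'|T|^2)}. \tag{19}
$$

*The modulus.* Take $T=|Y|$, for which $|T-\rho|\le w^*$. Its mean $\mathbb E|\rho+w_1|$ is a smooth even function of $\rho$ with a positive second derivative. Its first derivative is therefore at least $k\min(1,\rho)$. Equation (18) gives
$$
B\ge k\min(1,\bar\rho^2)(\rho-\rho')^2. \tag{20}
$$

*The field.* We claim that, for some absolute constant $k_0\le1$,
$$
B\ge\frac{k\alpha\,|x-x'|^2}{1+\epsilon_-^2\bar\rho^4}\qquad\text{if }\ \bar\rho\le k_0\rho_*. \tag{21}
$$
On the disc $|q||x|^2\le1/10$, the map $x\mapsto\bar xe^{-q|x|^2}-\bar x$ has Lipschitz constant less than $1/2$. For two inputs in this disc, Eq. (10) therefore gives
$$
|\mathbb ET_\beta-\mathbb E'T_\beta|\ge\tfrac12|b|\,|x-x'|.
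$$

If $\epsilon\le\epsilon_1$, take $\beta=-i\epsilon$. Then $\bar T_\beta$ is the sample with its nonlinear phase removed, as in Ref. [1]. The expansion
$$
c_1=1+\sum_{l\ge1}\frac{2i\epsilon}{i\epsilon+\pi^2l^2}
$$
gives $\operatorname{Re}c_1\ge1$ and $|c_1-1|\le\epsilon/3$. Hence $|q|\le\epsilon^2/3\le K\rho_*^{-2}$. Also $|b|\ge k$, since $s_1$ is continuous and nonzero on $[0,\epsilon_1]$.

Furthermore, $\bar T_\beta=u_1e^{i\epsilon(A-|u_1|^2)}$ and $\big|A-|u_1|^2\big|\le4\rho w^*+w^{*2}$. It follows that
$$
|\bar T_\beta-x|\le w^*+4\epsilon\rho^2w^*+\rho\min(2,\epsilon w^{*2})\le K(1+\epsilon\rho^2)w^*.
$$
Now Eq. (18) gives Eq. (21).

If $\epsilon>\epsilon_1$, take $\beta=\kappa$, where $\kappa=\sqrt{\epsilon/2}$. By Eq. (A1) of the Appendix, $|q|\le K\kappa\le K\rho_*^{-2}$ and $\kappa^2|b|^2\asymp\alpha$. The density of $u_1$ is at most $1/\pi$, so $\mathbb E|T_\beta|^2\le1/(4\kappa^2)$ for every input. Now Eq. (19) gives Eq. (21).

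*The first term of Eq. (17).* If $\bar\rho^2\ge k_0^2\alpha$, then $g(\bar\rho)\le K\min(1,\bar\rho^2)$ and Eq. (20) suffices. Otherwise $\bar\rho\le\min(1,k_0\rho_*)$ and $g(\bar\rho)\le2\alpha$, so Eq. (21) suffices.

*The second term.* Set $\Lambda=2/k_0$. The term vanishes unless $2\rho'\le k_0\rho_*$, and it is always at most $Kh_0(\rho')\theta^2$. If $\rho\le2\rho'$, apply Eq. (21) together with $|x-x'|\ge\rho'|\theta|/\pi$. If $\rho>2\rho'$, the bound for the first term already gives $B\ge k\alpha\rho'^2\ge kh_0(\rho')\theta^2$. ∎

## IV. Mutual information and capacity

We now sum over the samples of a pulse. Define
$$
G(r)=\sum_{j=1}^Mf_j^2\,g(rf_j),\qquad H(r)=\sum_{j=1}^Mh(rf_j),\qquad V(R)=\int_0^R\sqrt{G(r)}\,\Big(1+\sqrt{H(r)}\Big)\,dr. \tag{22}
$$
One may think of $\sqrt G\,dr$ as the number of distinguishable circles in a ring of width $dr$. The factor $1+\sqrt H$ then counts the distinguishable phases on a circle.

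**Theorem.** *There is an absolute constant $K$ such that, for every $M\ge1$, every envelope, and all positive $\gamma,Q,L,\Delta,P$, the capacity (2) satisfies*
$$
\Big|\,\mathcal C-\log\big[1+V(\sqrt S)\big]\Big|\le K. \tag{23}
$$
*Moreover, $\mathcal C\to0$ as $V(\sqrt S)\to0$, uniformly in all parameters.*

We first record some consequences of Eq. (6). The function $G$ is nondecreasing. The functions $G(r)/r^2$ and $H(r)/r^2$ are nonincreasing, and $H(r)\le r^2G(r)$. Put $\ell(r)=\int_0^r\sqrt{G(t)}\,dt$. Then $\ell(r)/r$ is nondecreasing, and
$$
r\sqrt{G(r)}\le2\ell(r),\qquad V(\lambda R)\le\lambda^3V(R)\quad\text{for }\lambda\ge1. \tag{24}
$$

### A. Upper bound

We use Theorem 1 of Ref. [15]. If a parameter $\Theta$ has any distribution on $[t_1,t_2]$ and the observation has Fisher information $J(t)$, then
$$
I(\Theta;\mathbf Y)\le\log\Big(1+\frac12\int_{t_1}^{t_2}\sqrt{J(t)}\,dt\Big). \tag{25}
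$$

Rotating the input by an independent uniform angle cannot decrease the mutual information. We may therefore take $\phi$ uniform and independent of $r$, and write
$$
I(C;\mathbf Y)=I(r;\mathbf Y)+I(\phi;\mathbf Y|r).
$$

Fisher information adds over independent samples and does not increase when $\phi$ is averaged out. By Lemma 1, the information for $r$ is at most $KG(r)$.

For the phase, let $l\ge0$ be the least integer with $2^{-l}\rho\le\rho_*$. Lemma 1 gives
$$
J_\phi\le K4^le^{-k4^{l}}h(2^{-l}\rho)\le K\,64^{-l}h(2^{-l}\rho).
$$
Summing over the samples, the Fisher information of $\mathbf Y$ for $\phi$ is at most $K\Gamma(r)^2$, where
$$
\Gamma(r)=\sum_{l\ge0}8^{-l}\sqrt{H(2^{-l}r)}. \tag{26}
$$
The function $\Gamma(r)/r$ is nonincreasing, and $\Gamma\le3\ell$. Substituting $r=2^lt$ in the $l$th term and using $G(2^lt)\le4^lG(t)$, we also get
$$
\int_0^R\sqrt G\,(1+\Gamma)\,dr\le3V(R). \tag{27}
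$$

Divide the radial axis into cells by $N=\lfloor\ell(r)\rfloor$. Let $r_m=\ell^{-1}(m)$, and let $\Gamma_m$ be the supremum of $1+\Gamma$ on the $m$th cell. Equation (25) gives
$$
I(r;\mathbf Y|N)\le K,\qquad I(\phi;\mathbf Y|r)\le\mathbb E\log\Gamma_N+K.
$$
Let $\mathcal H(N)$ be the entropy of $N$. By the Gibbs inequality and $\mathbb Er_N^2\le S$,
$$
I(C;\mathbf Y)\le\mathcal H(N)+\mathbb E\log\Gamma_N+K\le\log\sum_{m\ge0}\Gamma_me^{-r_m^2/S}+K.
$$

It remains to estimate the sum. We have $\Gamma_0\le4$. For $m\ge1$, take $r$ in the $m$th cell and $r'$ with $m-\frac12\le\ell(r')\le m$. Then $r/r'\le\ell(r)/\ell(r')\le4$, so $\Gamma(r)\le4\Gamma(r')$. Also $r'\le r_m$. Averaging over $r'$ with the measure $d\ell=\sqrt G\,dr'$ gives
$$
\sum_{m\ge0}\Gamma_me^{-r_m^2/S}\le4+8\int_0^\infty\sqrt G\,(1+\Gamma)\,e^{-r^2/S}dr\le4+24\sum_{l\ge0}e^{-l^2}V\big((l+1)\sqrt S\big).
$$
The last step uses Eq. (27). By Eq. (24) the right side is at most $K[1+V(\sqrt S)]$. This proves the upper bound in Eq. (23).

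For the last assertion of the theorem, write $V=V(\sqrt S)$ and fix $\lambda>1$. The event $r^2>\lambda S$ has probability $\nu\le1/\lambda$. Revealing whether it occurred costs at most the binary entropy $\mathcal H_2(\nu)$.

On this event the mean of $r^2$ is at most $S/\nu$, and we apply the bound just proved. On its complement we apply Eq. (25) to $r$ and to $\phi$, using $\Gamma\le3\ell\le3\lambda^{3/2}V$. Thus
$$
I(C;\mathbf Y)\le\mathcal H_2(\nu)+\nu\big[K+\log(1+\nu^{-3/2}V)\big]+2\log(1+K\lambda^{3/2}V).
$$
Take the supremum over $\nu\le1/\lambda$, let $V\to0$, and then let $\lambda\to\infty$. The right side tends to zero.

### B. Lower bound

Let $C'$ be an independent copy of the input $C$. The mutual information is at least the cutoff rate (Ref. [16], Sec. 5.6):
$$
I(C;\mathbf Y)\ge-\log\mathbb E\,e^{-B_M(C,C')}. \tag{28}
$$
Here $B_M$ is the Bhattacharyya distance between the two laws of $\mathbf Y$. It is the sum of the distances for the $M$ samples. Since $G$ is nondecreasing, Lemma 2 gives
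$$
B_M\ge k\big[(\ell(r)-\ell(r'))^2+H(\Lambda r')\,\theta^2\big].
$$

Choose $\phi$ uniform, and give $r$ the density
$$
V_\Lambda^{-1}\sqrt{G(r)}\,\Big(1+\sqrt{H(\Lambda r)}\Big),\qquad 0\le r\le\sqrt S,
$$
where $V_\Lambda$ is the normalizing factor. This input obeys the power constraint. The substitution $t=\Lambda r$ and the inequality $G(t/\Lambda)\ge G(t)/\Lambda^2$ show that $V_\Lambda\ge\Lambda^{-2}V(\sqrt S)$.

The average of $e^{-kH(\Lambda r')\theta^2}$ over $\theta$ is at most $K/(1+\sqrt{H(\Lambda r')})$. This cancels the corresponding factor in the density of $r'$. For every $r$ we are left with
$$
\mathbb E\big[e^{-B_M}\,\big|\,r\big]\le\frac K{V_\Lambda}\int e^{-k(\ell(r)-\ell(r'))^2}\,d\ell(r')\le\frac K{V_\Lambda}.
$$
Hence $\mathcal C\ge\log V(\sqrt S)-K$. Together with $\mathcal C\ge0$, this completes the proof of the theorem. ∎

## V. Dependence on the envelope and on the noise bandwidth

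In Secs. V A and V B we assume $\epsilon\le1$. This includes every case in which the intermediate power range is nonempty. Then $\alpha\asymp1$ and $G\asymp M$. In the variable $\tau=\sqrt\epsilon\,r$, Eq. (22) becomes
$$
V(\sqrt S)\asymp\sqrt{\mathrm{SNR}}+\frac1\delta\int_0^{\sqrt\mu}\sqrt{F(\tau)}\,d\tau,\qquad F(\tau)=\frac1M\sum_{j:\ \tau^2f_j^2\le1/\epsilon}\frac{\tau^2f_j^2}{1+\tau^4f_j^4}. \tag{29}
$$
The quantity $\tau^2f_j^2$ is the nonlinear phase of the $j$th sample. The terms of $F$ are largest for the samples where this phase is about one radian.

### A. Edges of the pulse

For the rectangular envelope $f_j=1$ the integral is elementary, and
$$
\mathcal C=\log\Big[1+\sqrt{\mathrm{SNR}}+\delta^{-1}\log\big(1+\min\{\mu,1/\epsilon\}\big)\Big]+O(1). \tag{30}
$$
For $M=1$ this contains both the $\log\log P$ law of Ref. [7] and the $\frac12\log P$ law of Refs. [4,5]. Envelopes with sloping edges behave differently.

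**Corollary 1.** *Let $\epsilon\le1$ and $n>1/2$. Suppose that the nonzero samples, in increasing order, satisfy $f_{(j)}\asymp(j/M)^n$. Then, up to $O(1)$,*
$$
\mathcal C=\begin{cases}
\log(1+\mathrm{SNR}), & \mu\le1,\\[4pt]
\log\dfrac1\delta+\Big(\dfrac12-\dfrac1{4n}\Big)\log\mu, & 1\le\mu\le M^{2n},\\[8pt]
\log\Big[\sqrt{\mathrm{SNR}}+\dfrac{M^{n-1/2}}{\delta}\Big(1+\log\min\Big\{\dfrac{\mu}{M^{2n}},\dfrac1\epsilon\Big\}\Big)\Big], & \mu\ge M^{2n}.
\end{cases} \tag{31}
$$
*Here and in the proof, the constants depend only on $n$ and on the constants in the hypothesis.*

*Proof.* The normalization forces the number of nonzero samples to be of order $M$. Put $j_0=M\tau^{-1/n}$, so that $\tau f_{(j)}\asymp(j/j_0)^n$. Since $2n>1$, summing $\min\{(j/j_0)^{2n},(j/j_0)^{-2n}\}$ over $j$ gives $F\le K\bar F$, where
$$
\bar F(\tau)=\begin{cases}\tau^2,&\tau\le1,\\ \tau^{-1/n},&1\le\tau\le M^n,\\ M^{2n-1}\tau^{-2},&\tau\ge M^n.\end{cases}
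$$
Also $F=0$ for $\tau>KM^n/\sqrt\epsilon$.

For the reverse bound, choose $k_1\le1$ with $k_1f_{(j)}\le(j/M)^n$ for all $j$. If $\tau\le M^n/\sqrt\epsilon$, all samples with $j\le\max(1,j_0)$ are included in the sum for $F(k_1\tau)$. They alone give $F(k_1\tau)\ge k\bar F(\tau)$.

The integral in Eq. (29) is therefore comparable to the integral of $\sqrt{\bar F}$ from $0$ to $\min(\sqrt\mu,M^n/\sqrt\epsilon)$. Evaluating it gives Eq. (31). In the second range the term $\sqrt{\mathrm{SNR}}$ can be dropped, because $\mu^{1/(4n)}\le M^{1/2}\le\delta^{-1/2}$. ∎

The hypothesis holds for the envelopes proportional to $\cos^n(\pi t/T_0)$ used in Ref. [1], for $M\ge2$. For $n=2$ and $n=4$ the slopes are $3/8$ and $7/16$. The expression obtained in Ref. [1] for the projection detector is $\log(1/\delta)+\log\log\mu+O(1)$ at large $\mu$. The difference is unbounded as $\mu$ and $M$ grow.

The double logarithm enters Eq. (31) only when the region of one-radian phase becomes narrower than the grid spacing. If $M^{2n}\ge1/\epsilon$, this does not happen anywhere in the intermediate power range. In the simulations of Ref. [1] with these envelopes, $M=64$ and $1/\epsilon\approx330$, whereas $M^4\approx1.7\times10^7$.

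The other envelope used in Ref. [1] is the Gaussian one.

**Corollary 2.** *Let $\epsilon\le1$, and let $f(t)\propto e^{-t^2/(2T_1^2)}$ within the slot. Put $\mu_0=\mu f(0)^2$. If*
$$
1\le\log\mu_0\le\min\{T_1^2/\Delta^2,\ T_0^2/(4T_1^2)\}-2,
$$
*then*
$$
\mathcal C=\log\frac{T_1}{\gamma QL^2}+\frac12\log\mu_0-\frac14\log\log\mu_0+O(1). \tag{32}
$$

*Proof.* The hypothesis implies $\Delta\le T_1\le T_0$, so $f(0)^2\asymp T_0/T_1$. Put $\lambda=\log(\tau^2f(0)^2)$. For $\lambda<0$ we use $F\le\tau^2$.

For $0\le\lambda\le\log\mu_0$, comparison of the sum with an integral gives
$$
MF\le K+\frac1\Delta\int e^{-|\lambda-t^2/T_1^2|}\,dt\le\frac{KT_1}{\Delta\sqrt{\lambda+2}}.
$$
Conversely, the interval $\lambda\le t^2/T_1^2\le\lambda+2$, $t>0$, lies in the slot. Its length is at least $T_1/\sqrt{\lambda+2}\ge\Delta$. Each sample in it has a nonlinear phase between $e^{-2}$ and $1$, and so contributes at least $k$ to $MF$.

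Thus $F\asymp(T_1/T_0)(\lambda+2)^{-1/2}$. The second term of Eq. (29) is then of order
$$
\frac{T_1}{\epsilon\Delta}\,\sqrt{\mu_0}\,(\log\mu_0)^{-1/4}.
$$
It dominates $\sqrt{\mathrm{SNR}}\asymp\sqrt{\mu_0T_1/(\epsilon\Delta)}$ up to a constant factor, because $\log\mu_0\le T_1^2/\Delta^2$. ∎

### B. The best envelope

Since the constant in Eq. (23) does not depend on $f$, we can optimize over envelopes, even over those that depend on the power.

**Corollary 3.** *For $\epsilon\le1$, $M\ge2$, and every $P$,*
$$
\sup_f\mathcal C=\log\Big(1+\frac{\mathrm{SNR}}{\sqrt{1+\mu}}\Big)+O(1). \tag{33}
$$

*Proof.* Every envelope has $F\le\min(\tau^2,1/2)$. With $\delta\le1$, Eq. (29) gives the upper bound.

For $\mu\le1$ the rectangular envelope attains it, by Eq. (30). For $\mu>1$, set $f_j^2=1/\mu$ on $\lfloor M/2\rfloor$ samples and put the remaining energy in the others. Then $F\ge\tau^2/(6\mu)$ for $\tau\le\sqrt\mu$, so $V\ge k\sqrt\mu/\delta$. ∎

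The envelope in this proof is a strong pulse on a weak pedestal. The pulse carries the amplitude of the symbol. The pedestal, held near one radian of nonlinear phase, carries its phase.

### C. Wide noise band

At fixed $Q$ and $T_0$, widening the noise band increases both $M$ and $\epsilon=\delta M$. The capacity of the linear channel, $\log(1+\mathrm{SNR})$, does not change. The nonlinear channel behaves differently.

**Corollary 4.** *Let $\epsilon\ge1$, $\mu\le\sqrt\epsilon$, and $f_j\le f_{\max}$. Then*
$$
\mathcal C=\log\Big[1+\mathrm{SNR}\Big(\alpha+\sqrt{\frac{\alpha\mu}{\epsilon}}+\frac1{\sqrt M}\Big)\Big]+O(1), \tag{34}
$$
*with constants depending only on $f_{\max}$. If $\Delta\to0$ with $P,Q,L,\gamma,T_0,f_{\max}$ fixed, then $\mathcal C\to0$.*

*Proof.* Here $S\le\rho_*^2\le1$. The samples with $f_j^2\ge1/2$ carry at least half of the energy, so $G\asymp M(\alpha+r^2)$ for $r\le1$. We always have $H\le\alpha Mr^2$, and $H\ge\alpha Mr^2/2$ for $r\le\rho_*/f_{\max}$. Integration gives
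$$
V(\sqrt S)\asymp\sqrt{\alpha\,\mathrm{SNR}}+\mathrm{SNR}\,\big(\alpha+\sqrt{\alpha S}+M^{-1/2}\big).
$$
The first term is at most $1+\alpha\,\mathrm{SNR}$, which gives Eq. (34). All terms vanish as $\Delta\to0$, so the last assertion follows from the theorem. ∎

For example, at $\mu=1$ Eq. (34) becomes
$$
\mathcal C=\log\big[1+\mathrm{SNR}\,(e^{-\sqrt{2\epsilon}}+M^{-1/2})\big]+O(1).
$$
The noise costs $\sqrt{2\epsilon}$ nats per symbol until this loss reaches $\frac12\log M$.

## VI. Conclusion

We have found the capacity of the extended model of Ref. [1], with optimal processing of the samples, up to an absolute constant for all values of the parameters. For $\epsilon\le1$ the $\log\log P$ law holds in the intermediate range for a rectangular pulse. For a pulse with sloping edges that the grid resolves, the capacity grows logarithmically, as in Eqs. (31) and (32). The projection detector does not capture this growth, according to the formula of Ref. [1]. That formula depends on the envelope through its fourth and sixth moments, whereas the slope found here depends on its behavior near zero.

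The upper bounds concern non-overlapping pulses with one complex symbol per slot, read on the grid $t_j=j\Delta$. A receiver that samples faster can exploit the frequencies outside the noise band [8], and only our lower bounds apply to it. The results hold for the mathematical model at every power. Their use for a physical link also requires the amplifier band to contain the broadened signal [1,8].

We have not evaluated the additive constant. Its value, and the extension to overlapping pulses, remain open.

## Appendix: Fisher information at large noise power

We prove Lemma 1 for $\epsilon>\epsilon_1$. Let $\kappa=\sqrt{\epsilon/2}$. For $m\ge1$, the coefficients $c_m,s_m$ correspond to $\omega=(1+i)\kappa\sqrt m$. Put $\bar s=\sup_{m\ge1}|s_m|$. For all sufficiently large $\epsilon$ we have $\kappa\ge4$ and
$$
\bar s\asymp|s_1|\asymp\kappa e^{-\kappa},\qquad \bar s\le1,\qquad \operatorname{Re}c_m\ge1+\frac\kappa2,\qquad |c_m|\le2\kappa m. \tag{A1}
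$$
In particular, $\bar s^4/\kappa^2\asymp\alpha$.

The power series of the Bessel functions and the identity $2\mathrm I_m'=\mathrm I_{m-1}+\mathrm I_{m+1}$ give
$$
|\mathrm I_m(\zeta)|\le\frac{|\zeta/2|^m}{m!}\,\mathrm I_0(|\zeta|),\qquad |\mathrm I_m'(\zeta)|\le\mathrm I_{m-1}(|\zeta|).
$$
Apply these to Eq. (9), where $p_0=\pi^{-1}e^{-y^2-\rho^2}\mathrm I_0(2y\rho)$. For $m\ge1$ we obtain
$$
\frac{m|p_m|}{\rho}+|\partial_\rho p_m|\le p_0\,\bar s^2y\,\frac{(\bar sy\rho)^{m-1}}{(m-1)!}\,(3+4\kappa\rho^2)\,e^{-\kappa(y^2+\rho^2)/2}.
$$
We have $p_{-m}=\bar p_m$. Also $e^{\bar sy\rho}\le e^{\kappa(y^2+\rho^2)/8}$ and $3+4\kappa\rho^2\le Ke^{\kappa\rho^2/8}$. Summation over $m$ therefore yields
$$
\sum_{m\ne0}\Big(\frac{|m\,p_m|}{\rho}+|\partial_\rho p_m|\Big)\le Kp_0\,\bar s^2y\,e^{-\kappa(y^2+\rho^2)/4}. \tag{A2}
$$
It follows that $\sum_{m\ne0}|p_m|\le Kp_0\bar s^2/\kappa$. We fix $\epsilon_1$ so large that, for $\epsilon>\epsilon_1$, Eq. (A1) holds and this sum is at most $p_0/2$. Then $p\ge p_0/2$.

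Since $p_0\le1/\pi$,
$$
\int p_0\,\bar s^4y^2e^{-\kappa y^2/2}\,d^2Y\le K\bar s^4/\kappa^2\le K\alpha.
$$
Equation (A2) now gives
$$
J_\phi\le K\alpha\rho^2e^{-\kappa\rho^2/2},\qquad J_\rho\le K\alpha+4\int\frac{(\partial_\rho p_0)^2}{p_0}\,d^2Y. \tag{A3}
$$

Here $\kappa\asymp\rho_*^{-2}$, and the factor $1+\rho^4$ in the denominator of $h_0$ can be absorbed in the exponential. The first inequality in Eq. (A3) is thus the bound on $J_\phi$ in Eq. (11).

For the second, $\mathrm I_1(t)\le\frac t2\mathrm I_0(t)$ gives $|\partial_\rho\log p_0|\le2\rho(1+y^2)$. Hence $J_\rho\le K(\alpha+\rho^2)$ for $\rho\le1$. For $\rho>1$ we use Eq. (15). This proves $J_\rho\le Kg(\rho)$ and completes the proof of Lemma 1. ∎
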